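# Sampling Noise Brings Back the Cancellation of Errors: Tight Bounds for Augmented Lagrangian Learning in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmented Lagrangian method is attractive for constrained Markov decision processes (CMDPs) because its iterates do not oscillate. Müller et al. (2023) used it to obtain $\tilde O(\sqrt K)$ strong regret over $K$ episodes, a measure in which errors of different episodes cannot cancel. Their algorithm needs a known strictly feasible policy and a penalty growing like $k^{2.5}$, although a constant penalty suffices for convergence in a known CMDP.

We show that one fresh sample per episode can restart the oscillation. With penalty $k^a$, the worst-case strong regret is linear for $0\le a<1/2$, already with one state and three actions. It becomes sublinear above this threshold. More generally, let $\sigma=\min\{1/\gamma,\sqrt K\}$, where $\gamma$ is the feasibility slack. For penalties $\eta$ below $\sigma$, we determine the worst-case objective regret to be $\tilde\Theta(\min\{K,\sqrt{\sigma^3K/\eta}\})$. We also prove that $\tilde O(\sqrt K)$ strong regret requires an average penalty of $\tilde\Omega(\sigma)$, however the penalties are adapted. A simple rule attains this bound, even if no strictly feasible policy exists.

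## 1 Introduction

An agent in a CMDP (Altman, 1999) minimizes one expected cost while keeping others below given thresholds. If its errors are added with their signs, it can look safe by alternating between unsafe and overly cautious policies. Efroni et al. (2020) asked whether Lagrangian algorithms can avoid this *cancellation of errors*.

Müller et al. (2023) gave a first answer with OptAug-CMDP. In every episode, this algorithm refreshes an optimistic model and takes one augmented Lagrangian step. Its penalty grows like $k^{2.5}$, and the resulting bound on the planning calls in episode $k$ is of order $k^5$. The authors ask whether this cost can be lowered and whether the strictly feasible baseline policy can be dropped. Since constant penalties work for a fixed CMDP, one might blame the growing penalty on the analysis.

We show that polynomial growth is necessary. An optimal policy may have to mix two actions, and the algorithm does so only if its multiplier makes them tie. Every sample moves the multiplier at which the tie occurs, while the penalty limits how fast the algorithm can follow. When it falls behind, it alternates between the two actions. We make three contributions:

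- We construct three-action CMDPs on which sampling noise keeps OptAug-CMDP oscillating (Theorem 1). With penalty 1, both signed regrets are $\tilde O(\sqrt K)$, but the strong objective regret is $\Omega(K)$.
- We prove a matching upper bound for all tabular CMDPs (Theorem 2). It needs neither pre-training nor strict feasibility, which settles the question about the baseline policy.
- We determine the least average penalty compatible with $\tilde O(\sqrt K)$ strong regret (Theorem 3). The lower bound allows adaptive penalties, momentum, restarts, and knowledge of the true optimal multiplier.

### 1.1 Related Work

Linear programming gives $\tilde O(\sqrt K)$ strong regret without strict feasibility (Efroni et al., 2020). For primal-dual policy optimization, Müller et al. (2024) obtain $\tilde O(K^{0.93})$, and Stradi et al. (2024) obtain $\tilde O(\sqrt K)$ given the slack. Building on Ghosh et al. (2024), Zhou (2026) obtains $\tilde O(\sqrt K)$ without strict feasibility in linear CMDPs with one constraint, by searching for the multiplier anew in each episode. The square-root rate itself is therefore known. Our subject is what the method of multipliers needs in order to reach it.

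On a fixed problem, the last iterate of this method converges with a constant penalty (Rockafellar, 1976). Lu et al. (2026) develop this for CMDPs, with exact constraint values in the multiplier update. Aybat et al. (2016) prove upper bounds when a problem parameter is learned alongside the optimization. We know of no published lower bound showing that estimation noise destroys the strong regret guarantee.

Our upper bounds use several classical ideas: the proximal interpretation of Rockafellar (1976), the energy estimate for gradient flows (Brézis, 1973), and raising the penalty while the residual is large (Powell, 1969). Negative drift is a standard way to bound multipliers (see, e.g., Liu et al., 2022). Vaswani et al. (2022) create slack by relaxing the constraints, whereas we find it in the existing bonuses. Müller et al. (2023), like tracking analyses such as Simonetto (2017), pay for the movement of optimal solutions. We instead pay for the movement of the dual function, which can be much smaller.

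## 2 Background and Problem Formulation

**Notation:** A CMDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state, and transitions $p$ with at most $\mathcal N$ successors per state-action pair. The objective cost is $c$. The constraint costs are $d_1,\dots,d_I$, with thresholds $\alpha_i\in[0,H]$. Observed costs lie in $[0,1]$.

We write $V^\pi(l,p')$ for the expected total cost $l$ of a policy $\pi\in\Pi$ under transitions $p'$, and $V^*$ for the constrained optimum. The CMDP has *slack at least* $\gamma\ge0$ if some policy satisfies $V^\pi(d_i,p)\le\alpha_i-\gamma$ for all $i$. We set
$$\sigma:=\min\{H/\gamma,\sqrt K\},$$
so that $\sigma=\sqrt K$ for $\gamma=0$. The norm $\|\cdot\|$ is Euclidean.

**Problem formulation:** For policies $\pi_1,\dots,\pi_K$, the strong regrets are
$$\mathcal R(K;c)=\sum_k[V^{\pi_k}(c,p)-V^*]_+,\qquad \mathcal R(K;d)=\max_i\sum_k[V^{\pi_k}(d_i,p)-\alpha_i]_+ .$$
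The weak regrets omit the positive parts.

**Optimistic estimates:** We keep the estimates of Müller et al. (2023). Fix $\delta\in(0,1)$, and put $L=\log(6SAH(I+1)K/\delta)$ and $L'=\log(6SAHK/\delta)$. Suppose a triple $(h,s,a)$ has been visited $n$ times before episode $k$. Bars denote its empirical means, which are zero if $n=0$. Each cost $l$ is estimated by
$$\tilde l_k=\bar l-\beta_k,\qquad \beta_k=\sqrt{L/(n\vee1)}.$$
The set $B_k$ consists of the transitions $p'$ that satisfy, at every triple and for every $s'$,
$$|p'(s')-\bar p(s')|\le2\sqrt{\frac{\bar p(s')(1-\bar p(s'))L'}{n\vee1}}+\frac{14L'}{3(n\vee1)}.$$

**Lemma 1** (Efroni et al., 2020, Lemma 29; Müller et al., 2023, Lemmas 2–3 and Appendix C). *For any algorithm, with probability at least $1-\delta$, we have $p\in B_k$ for all $k$ and*
$$\sum_k|V^{\pi_k}(l,p)-V^{\pi_k}(\tilde l_k,\tilde p_k)|\le R_{\rm est}=\tilde O\big(\sqrt{\mathcal NSAH^4K}+S^2AH^3\big)$$
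*for every $l\in\{c,d_1,\dots,d_I\}$ and every choice of $\tilde p_k\in B_k$.*

**The augmented Lagrangian step:** For $z=(\pi,p')\in\Pi\times B_k$, let
$$f_k(z)=V^\pi(\tilde c_k,p'),\qquad r_k(z)=\big(V^\pi(\tilde d_{i,k},p')-\alpha_i\big)_{i\le I}.$$
OptAug-CMDP plays a baseline policy for $K'$ pre-training episodes and then starts from the multiplier $0$. In episode $k$, given a penalty $\eta_k>0$, it computes an $\epsilon$-minimizer $z_k=(\pi_k,\tilde p_k)$ of
$$\Phi_k(z)=f_k(z)+\frac{\|[\lambda_k+\eta_kr_k(z)]_+\|^2-\|\lambda_k\|^2}{2\eta_k}.\tag{1}$$
It plays $\pi_k$ and sets
$$\lambda_{k+1}=[\lambda_k+\eta_kr_k(z_k)]_+.\tag{2}$$

## 3 Algorithm and Main Results

A CMDP is *three-armed* if $S=H=I=1$ and $A=3$. Throughout, $C$ is a sufficiently large absolute constant.

**Prescribed penalties:** We begin with the lower bound.

**Theorem 1.** *Let $\gamma\in[0,1/4]$ and $C/K\le\eta\le\sigma/(CL^{3/2})$. There is a strictly feasible three-armed CMDP with slack at least $\gamma$ on which the following holds. Run OptAug-CMDP with $K'\le K/2$ and $\epsilon\le\eta/K$. Suppose that $\eta_k\le\eta$ for all $k$ and $\eta_k\ge\eta/8$ for $k>K/2$. Then*
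$$\mathbb E\,\mathcal R(K;c)\ge\frac1C\min\Big\{K,\sqrt{\frac{\sigma^3K}{\eta}}\Big\},\qquad 
\mathbb E\,\mathcal R(K;d)\ge\frac1C\min\Big\{\Big(\frac{K^2}{\eta}\Big)^{1/3},\sqrt{\frac{\sigma K}{\eta}}\Big\}.$$

For the upper bound, put $Q=\sqrt I\,S^2AH^2$.

**Theorem 2.** *Consider any CMDP with slack at least $\gamma\ge0$. Run OptAug-CMDP with $K'=0$, a constant penalty $\eta>0$, and $\epsilon\le\min\{\eta,\sigma\}/(128K)$. With probability at least $1-2\delta$,*
$$\mathcal R(K;c)\le R_{\rm est}+\sqrt K+\tilde O\Big(\min\Big\{\sqrt{\frac{Q\sigma^3K}{\eta}},\frac{Q\sigma^2\sqrt K}{\eta}\Big\}\Big),$$
$$\mathcal R(K;d)\le R_{\rm est}+\tilde O\Big(\sqrt{\frac{Q\sigma K}{\eta}}\Big).$$

**Corollary 1.** *Take $\delta=K^{-2}$ and $K'=\epsilon=0$. Consider worst-case expected regret over CMDPs with $S,A,H,I$ at most a fixed constant that is at least 3.*

*(a) For slack at least $\gamma$ and a constant penalty $\eta$ in the range of Theorem 1, the objective regret is $\tilde\Theta(\min\{K,\sqrt{\sigma^3K/\eta}\})$. If also $\eta\ge\sigma^3/K$, the constraint regret is $\tilde\Theta(\sqrt{\sigma K/\eta})$.*

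*(b) Over all feasible CMDPs, the schedule $\eta_k=k^a$ has objective regret $\Omega(K)$ if $0\le a<1/2$. If $1/2<a\le1$, both regrets are $\tilde O(K^{3/2-a})$.*

**Adaptive penalties:** Call a method *lagged* if, in every episode $k>K/2$, it plays an $\epsilon$-minimizer of (1) with a multiplier $\lambda_k\ge0$ that does not use the costs observed in episode $k-1$. The rule for $\lambda_k$ is otherwise arbitrary and may know the true CMDP. The penalty $\eta_k$ may use all available data.

Update (2) is lagged, since $\lambda_k$ is computed before episode $k-1$ is played. So are its variants with momentum, leakage or restarts, and so is the following algorithm. Put $\zeta=H/(4\sqrt K)$.

> **Algorithm 1: Residual-controlled OptAug-CMDP**
>
> Set $\lambda_1=0$. For $k=1,\dots,K$:
> 1. Set $\eta_k=1$.
> 2. Minimize (1) exactly and compute $\lambda_{k+1}$ from (2).
> 3. If $\|\lambda_{k+1}-\lambda_k\|>\zeta\eta_k$ and $\eta_k<128\sqrt L\,K$, double $\eta_k$ and return to step 2.
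> 4. Play $\pi_k$ and refresh the estimates.

**Theorem 3.** *(a) Let $\gamma\in[0,1/4]$ and $\sqrt L\le m\le\sqrt K/C$. There is a three-armed CMDP with slack at least $\gamma$ on which the following holds. Every lagged method with $\epsilon\le1/(288K)$ and both expected strong regrets at most $m\sqrt K$ satisfies*
$$\mathbb E\Big[\frac1K\sum_k\eta_k\Big]\ge\frac{\sigma}{Cm^3}.$$

*(b) On every CMDP with slack at least $\gamma\ge0$, with probability at least $1-2\delta$, Algorithm 1 has both strong regrets at most $R_{\rm est}+H\sqrt K$, and $\frac1K\sum_k\eta_k=\tilde O(\sqrt I\,S^2A\,\sigma)$.*

For CMDPs of bounded size, the least average penalty for square-root strong regret is thus $\tilde\Theta(\sigma)$. Algorithm 1 attains it without knowing $\gamma$.

**Comparison with Müller et al. (2023):** Theorem 2 with $\gamma=0$, $\eta=QK$ and $\epsilon=1/(128\sqrt K)$ recovers their regret bound without the baseline policy or the pre-training term. Their Frank–Wolfe solver uses a number of planning calls proportional to $\eta/\epsilon$ (their Proposition 1). Per episode, this falls from order $K^5$ to order $K^{3/2}$. Algorithm 1 lowers the average penalty from order $K^{5/2}$ to $\tilde O(\sqrt K)$, and to polylogarithmic order when the slack is constant.

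**Comparison with weak regret:** For constant $\eta$, the bounds in their Lemma 4 telescope. In the setting of Theorem 2, the weak regrets are therefore at most $R_{\rm est}+K\epsilon$ and $R_{\rm est}+\|\lambda_{K+1}\|/\eta$. For $\eta=1$ and $\epsilon=0$, both are $\tilde O(\sqrt K)$ by Lemma 6 below. For the same algorithm, Theorem 1 gives strong regrets $\Omega(K)$ and $\Omega(K^{2/3})$. Its weak guarantees thus rely on cancellation.

## 4 Sketch of the Regret Analysis

This section states the main steps. Complete proofs are in the appendix. Define
$$\mathcal L_k(z,\mu)=f_k(z)+\mu^\top r_k(z),\qquad g_k(\mu)=\min_{z\in\Pi\times B_k}\mathcal L_k(z,\mu).$$
Let $\mu_k$ maximize $g_k(\mu)-\|\mu-\lambda_k\|^2/(2\eta_k)$ over $\mu\ge0$, and let $M_k$ be the maximum. Both halves of the analysis use the following form of Rockafellar's estimate.

**Lemma 2.** *We have $\min_z\Phi_k(z)=M_k$, and*
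$$\big(\mathcal L_k(z_k,\mu_k)-g_k(\mu_k)\big)+\frac{\|\mu_k-[\lambda_k+\eta_kr_k(z_k)]_+\|^2}{2\eta_k}\le\epsilon .$$

### 4.1 Oscillations (Lower Bounds)

Let $0<\Delta\le\gamma\le1/4$ and $\theta=\Delta/(2\gamma)$. The CMDP $\mathcal M(\gamma,\Delta)$ has threshold $1/2$ and the following actions. Its slack is $\gamma$.

| Action | Objective cost (deterministic) | Constraint cost |
|---|---|---|
| 1 | $0$ | Bernoulli$(1/2+\Delta)$ |
| 2 | $\theta$ | Bernoulli$(1/2-\Delta)$ |
| 3 | $1$ | Bernoulli$(1/2-\gamma)$ |

A policy is a probability vector $x$. Its normalized errors are
$$e(x)=\frac{V^x(c,p)-\theta/2}{\theta/2},\qquad v(x)=\frac{V^x(d,p)-1/2}{\Delta}.$$
Call $x$ *accurate* if $[e(x)]_++[v(x)]_+\le1/4$. Write $e_k,v_k$ for the errors of $\pi_k$, and put $T=\{k:K/2<k\le K\}$.

**Lemma 3.** *Every policy has $e+v\ge0$, and $V^*=\theta/2$. An accurate policy has $x(1),x(2)\ge1/4$ and $|v|\le1/4$.*

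With the true means in place of the estimates, exact steps raise the multiplier to $1/(4\gamma)$, where actions 1 and 2 tie. From then on, the policy is optimal. With estimates, one sample moves the tie by an amount of order $1/(K\gamma\Delta)$, while an accurate episode typically moves the multiplier by $O(\eta_k\Delta)$. Comparing the two gives the key lemma.

**Lemma 4** (Noise). *There is an absolute constant $C_0$ with the following property. Let $\eta_0=1/(144K\gamma\Delta^2)$, and suppose that $K\Delta^2\ge C_0L$ and $\epsilon\le\eta_0\Delta^2/8$. Every lagged method on $\mathcal M(\gamma,\Delta)$ satisfies*
$$\mathbb E\,\#\{k\in T:\ \pi_k\text{ is inaccurate or }\eta_k\ge\eta_0\}\ge K/36 .$$

Under update (2), the errors must occur in both directions. Let $\mathcal E$ be the event that $|\bar d(a)-d(a)|\le\beta_k(a)$ for all actions $a$ in all episodes $k$. Let $b_k=\sum_a\pi_k(a)\beta_k(a)$.

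**Lemma 5** (Balance). *Run OptAug-CMDP on $\mathcal M(\gamma,\Delta)$ with $K'\le K/2$, $\eta_k\le\eta\le1/\gamma$ and $\epsilon\le\min\{1,\eta/K\}$. Put $w_k=\eta_k/\eta$. On $\mathcal E$,*
$$\Big|\sum_{k\in T}w_k[e_k]_+-\sum_{k\in T}w_k[v_k]_+\Big|\le X:=\frac1\Delta\Big(\frac{72}{\gamma\eta}+4+2\sum_{k\in T}b_k\Big).$$

### 4.2 Optimization Errors (Upper Bounds)

We return to general CMDPs and update (2), with $K'=0$. We assume either the parameters of Theorem 2, or $\epsilon=0$ with arbitrary penalties.

Let $G$ be the event that the conclusion of Lemma 1 holds and that every empirical cost based on $n\ge1$ samples is within $\sqrt{L/(2n)}$ of its mean. By Hoeffding's inequality, the second requirement fails with probability at most $2SAH(I+1)Ke^{-L}=\delta/3$. Hence $\mathbb P(G)\ge1-2\delta$.

On $G$, each bonus exceeds the estimation error by a constant factor. This surplus gives every optimistic model a slack of $\zeta$, which takes the place of the baseline policy. Define
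$$\rho_k=\frac{\|\lambda_{k+1}-\lambda_k\|}{\eta_k},\qquad \Lambda=\frac{4H\sqrt L}{\gamma+\zeta}\le16\sqrt L\,\sigma .$$

**Lemma 6.** *On $G$, we have $\|\mu_k\|\le\Lambda$, every entry of $r_k(z_k)$ is at most $\rho_k$, and*
$$f_k(z_k)-V^*\le\epsilon+\Lambda\rho_k\mathbf 1\{\rho_k>\zeta\}.$$

The $n$-th sample changes an empirical mean by at most $1/n$. As a result, the dual functions decrease only a little in total.

**Lemma 7** (Drift). *On $G$, there are $\omega_2,\dots,\omega_K\ge0$ with $\sum_k\omega_k\le7S^2AH^2L^2$ such that $g_{k-1}(\mu)-g_k(\mu)\le(1+\|\mu\|_1)\,\omega_k$ for all $\mu\ge0$.*

Each step raises the current dual function by an amount of order $\eta_k\rho_k^2$. Up to the solver's error, only the drift can undo this gain.

**Lemma 8** (Energy). *On $G$, $\sum_k\eta_k\rho_k^2=\tilde O(Q\sigma)$.*

## 5 Conclusion

Last-iterate convergence on a fixed CMDP does not prevent the cancellation of errors during learning. For the augmented Lagrangian method, the critical penalty is $\sigma=\min\{H/\gamma,\sqrt K\}$, up to logarithmic and size factors. Below it, we determined the objective regret caused by sampling noise. An adaptive rule with this average penalty attains square-root strong regret under feasibility alone.

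Our lower bounds concern accurate solvers and models that are refreshed in every episode, as in OptAug-CMDP. They do not cover methods that freeze the model, average their iterates, or search for the multiplier on the current model. We also leave open the least *constant* penalty that gives $\tilde O(\sqrt K)$ regret with no factor depending on $\gamma$. Our results place it between $\sigma$ and $\sigma^2$.

# Appendix

## A Omitted Proofs for Section 3

### A.1 Prescribed Penalties

**Proof of Theorem 1.** We use $\mathcal M(\gamma',\Delta)$ with
$$\gamma'=\max\{\gamma,(K\eta)^{-1/3}\},\qquad \Delta=(288K\gamma'\eta)^{-1/2}.$$
Since $K\eta\ge C$, we have $\Delta\le(K\eta)^{-1/3}\le\gamma'\le1/4$ and $\Delta\le C^{-1/3}$. The upper bound on $\eta$ gives
$$\gamma'\eta=\max\{\gamma\eta,(\eta^2/K)^{1/3}\}\le\frac{1}{C^{2/3}L},\qquad K\Delta^2=\frac1{288\gamma'\eta}\ge\frac{C^{2/3}L}{288}.$$
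Moreover, $\eta_0=2\eta$ and $\eta_0\Delta^2/8=1/(1152K\gamma')\ge\eta/K$. So Lemmas 4 and 5 apply when $C$ is large.

Let $U$ count the inaccurate episodes in $T$. No penalty reaches $\eta_0$, so Lemma 4 and the bounds (3) in Appendix B.2 give
$$\mathbb E[U\mathbf 1_{\mathcal E}]\ge\frac K{36}-1,\qquad \frac{\mathbb EX}{K}\le72\cdot288\,\Delta+18\sqrt{\frac{L}{K\Delta^2}} .$$
The last expression tends to zero uniformly as $C$ grows.

The two sums in Lemma 5 add up to at least $U/32$, because $w_k\ge1/8$ on $T$. On $\mathcal E$, each of them is therefore at least $U/64-X/2$. For large $C$, each has expectation at least $K/3000$. Since $w_k\le1$,
$$\mathbb E\,\mathcal R(K;c)\ge\frac{\Delta}{4\gamma'}\cdot\frac K{3000},\qquad \mathbb E\,\mathcal R(K;d)\ge\Delta\cdot\frac K{3000}.$$
Substituting $\Delta$ and using $1/\gamma'\ge\min\{\sigma,(K\eta)^{1/3}\}$ proves the claim. ∎

**Proof of Theorem 2.** On $G$, Lemmas 1 and 6 give
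$$\mathcal R(K;c)\le R_{\rm est}+K\epsilon+\Lambda\sum_k\rho_k\mathbf 1\{\rho_k>\zeta\},\qquad \mathcal R(K;d)\le R_{\rm est}+\sum_k\rho_k .$$
Here $K\epsilon\le\sigma\le\sqrt K$, and Lemma 8 gives $\sum_k\rho_k^2=\tilde O(Q\sigma/\eta)$. The result follows from $\sum_k\rho_k\le(K\sum_k\rho_k^2)^{1/2}$ and $\rho_k\mathbf 1\{\rho_k>\zeta\}\le\rho_k^2/\zeta$. ∎

**Proof of Corollary 1.** The complement of $G$ contributes at most $2\delta HK$ to each expectation. Part (a) then follows from Theorems 1 and 2. The lower bound in (b) is Theorem 1 with $\gamma=0$ and $\eta=K^a$.

For the upper bound in (b), keep $L$ fixed. Lemmas 6–8 then use $K$ only to bound the number of episodes and the visit counts. They thus apply to the first $t$ episodes with $\zeta=H/(4\sqrt t)$ and $\sigma=\sqrt t$, and give
$$\sum_{t/2<k\le t}\rho_k^2=\tilde O(t^{1/2-a}).$$
As in the preceding proof, these episodes contribute optimization errors $\tilde O(t^{3/2-a})$ and $\tilde O(t^{3/4-a/2})$. Sum over $t=K,\lfloor K/2\rfloor,\dots$ and add $R_{\rm est}$. ∎

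### A.2 Adaptive Penalties

**Proof of Theorem 3(a).** Let $C_1=\max\{576,\sqrt{C_0}\}$, $\Delta=C_1m/\sqrt K$ and $\gamma'=\max\{\gamma,\Delta\}\le1/4$. Lemma 4 applies to $\mathcal M(\gamma',\Delta)$, since $K\Delta^2\ge C_0L$ and $\epsilon\le1/(1152K\gamma')$. The regret assumption gives
$$\mathbb E\sum_k\big([e_k]_++[v_k]_+\big)\le\frac{(4\gamma'+1)m\sqrt K}{\Delta}\le\frac K{288}.$$
In expectation, at most $K/72$ episodes are therefore inaccurate, and at least $K/72$ have $\eta_k\ge\eta_0$. So the expected average penalty is at least $\eta_0/72$. Finally, $\eta_0=1/(144C_1^2m^2\gamma')$ and $1/\gamma'\ge\sigma/(C_1m)$. ∎

**Proof of Theorem 3(b).** Work on $G$. Exact steps have $\lambda_{k+1}=\mu_k$ by Lemma 2, so Lemma 6 gives $\rho_k\le2\Lambda/\eta_k$. Since $2\Lambda/\zeta\le128\sqrt L\,K$, we have $\rho_k\le\zeta$ whichever condition ends the doubling. Lemmas 1 and 6 now give the regret bounds.

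Let $\ell(\eta)$ be the length of the exact step from $\lambda_k$ with penalty $\eta$. For $\eta<\eta'$, adding the optimality inequalities of the two maximizers gives
$$\big(\ell(\eta')^2-\ell(\eta)^2\big)\big(1/\eta-1/\eta'\big)\ge0.$$
So $\ell$ is nondecreasing. If $\eta_k>1$, then the penalty $\eta_k/2$ was rejected. Hence $\ell(\eta_k)\ge\ell(\eta_k/2)>\zeta\eta_k/2$, that is, $\rho_k>\zeta/2$. By Lemma 8,
$$\sum_k\eta_k\le K+\frac4{\zeta^2}\sum_k\eta_k\rho_k^2=\tilde O(KQ\sigma/H^2).\qquad∎$$

## B Omitted Proofs for Section 4

### B.1 Preliminaries

**Proof of Lemma 2.** Maximizing coordinate by coordinate shows that
$$\Phi_k(z)=\max_{\mu\ge0}\Big\{\mathcal L_k(z,\mu)-\frac{\|\mu-\lambda_k\|^2}{2\eta_k}\Big\},$$
with maximizer $[\lambda_k+\eta_kr_k(z)]_+$. The pairs $(f_k(z),r_k(z))$ form a compact convex set, as a linear image of the extended occupancy polytope (Müller et al., 2023, Appendix B.1). The minimax theorem thus gives $\min\Phi_k=M_k$. By strong concavity in $\mu$,
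$$M_k+\epsilon\ge\Phi_k(z_k)\ge\mathcal L_k(z_k,\mu_k)-\frac{\|\mu_k-\lambda_k\|^2}{2\eta_k}+\frac{\|\mu_k-[\lambda_k+\eta_kr_k(z_k)]_+\|^2}{2\eta_k}.$$
Substituting the definition of $M_k$ proves the claim. ∎

### B.2 Omitted Proofs for Section 4.1

Abbreviate $f_k=f_k(z_k)$ and $r_k=r_k(z_k)$. Let $a_k$ be the action in episode $k$, and let $n_k(a)$ count the plays of $a$ before that episode. Here $L\ge\log(36K)$. Hoeffding's inequality and a summation of the bonuses give
$$\mathbb P(\mathcal E^c)\le6Ke^{-2L}\le\frac1K,\qquad \mathbb E\sum_kb_k=\mathbb E\sum_k\beta_k(a_k)\le\sqrt L\,(3+2\sqrt{3K})\le7\sqrt{LK}.\tag{3}$$
On $\mathcal E$, each optimistic cost lies below its mean by at most $2\beta_k(a)$. Therefore
$$0\le\Delta v_k-r_k\le2b_k,\qquad 0\le V^{\pi_k}(c,p)-f_k\le2b_k.\tag{4}$$

**Proof of Lemma 3.** We have
$$e=2x(2)+\frac{2x(3)}\theta-1,\qquad v=x(1)-x(2)-\frac{x(3)}{2\theta}.$$
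Since $\theta\le1/2$, it follows that $e+v=x(3)\big(\frac3{2\theta}-1\big)\ge x(3)/\theta\ge0$. The policy $(1/2,1/2,0)$ has $e=v=0$, so it is optimal.

Let $x$ be accurate. Then $-1/4\le-e\le v\le1/4$ and $x(3)/\theta\le1/4$. Hence $x(1)+x(2)\ge7/8$ and $|x(1)-x(2)|\le3/8$, which gives $x(1),x(2)\ge1/4$. ∎

**Proof of Lemma 4.** Put $N=\lceil64L/\Delta^2\rceil$, so that $N$ samples reduce a bonus to at most $\Delta/8$. Fix $k$ with $k-1,k\in T$. Let $F_k$ be the event that $a_{k-1}\in\{1,2\}$ and $n_k(1),n_k(2)\ge N$.

*Step 1: one multiplier cannot fit both outcomes of a sample.* Condition on the history up to and including $a_{k-1}$, and on any internal randomness used to choose $\lambda_k$. This determines $\lambda_k$, $\tilde c_k$ and whether $F_k$ holds. On $F_k$, the constraint cost observed in episode $k-1$ takes each value $j\in\{0,1\}$ with probability at least $1/4$.

Let $u_j$ be the value of $\tilde d_k(1)-\tilde d_k(2)$ under outcome $j$, and let $q=\tilde c_k(2)-\tilde c_k(1)$. Then
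$$|u_0-u_1|=\frac1{n_k(a_{k-1})}\ge\frac1K,\qquad q\ge\theta-\frac\Delta8\ge\frac\theta2.$$
Call $j$ *matched* if $u_j\in[\Delta,3\Delta]$ and $|q/u_j-\lambda_k|<2\eta_0\Delta$. The two outcomes cannot both be matched, because $u_0,u_1\in[\Delta,3\Delta]$ implies
$$\Big|\frac q{u_0}-\frac q{u_1}\Big|\ge\frac{\theta}{18K\Delta^2}=4\eta_0\Delta .$$
So, with probability at least $\mathbb P(F_k)/4$, the event $F_k$ holds and the realized outcome is unmatched.

*Step 2: an accurate episode with a small penalty forces a match.* Suppose that $F_k$ and $\mathcal E$ hold, $\pi_k$ is accurate, $b_k\le\Delta/4$ and $\eta_k<\eta_0$. The realized gap $u$ is within $\Delta/4$ of $2\Delta$.

By Lemma 2, $\pi_k$ is $\epsilon$-optimal for $\mathcal L_k(\cdot,\mu_k)$. By Lemma 3, it gives weight at least $1/4$ to each of actions 1 and 2. Their Lagrangian values thus differ by at most $4\epsilon$. This means $|q-\mu_ku|\le4\epsilon$, so
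$$|q/u-\mu_k|\le4\epsilon/\Delta\le\eta_0\Delta/2.$$
Lemma 3 and (4) give $|r_k|<\Delta$. By Lemma 2 again,
$$|\mu_k-\lambda_k|\le\eta_k|r_k|+\sqrt{2\eta_k\epsilon}<3\eta_0\Delta/2.$$
Hence the outcome is matched. Together with Step 1, this shows that
$$\tfrac14\mathbb P(F_k)\le\mathbb P(\pi_k\text{ inaccurate or }\eta_k\ge\eta_0)+\mathbb P(b_k>\Delta/4)+\mathbb P(\mathcal E^c).\tag{5}$$

*Step 3: summation.* Let $Y$ be the expectation in the lemma. An accurate episode plays each $a\in\{1,2\}$ with probability at least $1/4$. Action $a$ is played at most $N$ times while its count is below $N$. So, in expectation, at most $8N$ accurate episodes begin with one of these two counts below $N$.

After any other accurate episode $k-1$, the event $F_k$ has conditional probability at least $1/2$. Summing (5), and using (3) with Markov's inequality, we obtain
$$\frac18\Big(\frac K2-1-Y-8N\Big)\le Y+\frac{28\sqrt{LK}}\Delta+1 .$$
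For large $C_0$, we have $N+28\sqrt{LK}/\Delta+2\le K/32$. Then $9Y/8\ge K/32$, as claimed. ∎

**Proof of Lemma 5.** We first show that $\lambda_k\le6/\gamma$ for all $k$. It suffices to consider a step with $\lambda_{k+1}>\lambda_k$. Such a step has $0<r_k\le1/2-b_k$, so $\Phi_k(z_k)\ge f_k\ge-b_k\ge-1/2$.

If $\lambda_k\ge\eta_k\gamma$, the value of $\Phi_k$ at action 3 is at most
$$1-\gamma\lambda_k+\eta_k\gamma^2/2\le1-\gamma\lambda_k/2.$$
Since $\epsilon\le1$, this forces $\lambda_k\le5/\gamma$. Otherwise, $\lambda_k<\eta_k\gamma\le1$. In both cases, $\lambda_{k+1}\le5/\gamma+\eta/2\le6/\gamma$.

Update (2), and a comparison of $z_k$ with $(1/2,1/2,0)$ in (1), give
$$w_kr_k\le\frac{\lambda_{k+1}-\lambda_k}\eta,\qquad w_k\Big(f_k-\frac\theta2\Big)\le\epsilon+\frac{\lambda_k^2-\lambda_{k+1}^2}{2\eta}.$$
Summed over $T$, the right-hand sides are at most $6/(\gamma\eta)$ and $\eta+18/(\gamma^2\eta)$. By (4) and $2/\theta=4\gamma/\Delta$, both $\sum_Tw_kv_k$ and $\sum_Tw_ke_k$ are at most $X$.

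Finally, $e_k+v_k\ge0$ implies $[v_k]_+=v_k+[-v_k]_+\le v_k+[e_k]_+$. The same holds with $e$ and $v$ exchanged. Multiplying by $w_k$ and summing proves the claim. ∎

### B.3 Omitted Proofs for Section 4.2

Set $\mu_0=0$. In both parameter settings, Lemma 2 gives
$$\|\mu_k-\lambda_{k+1}\|^2\le2\eta_k\epsilon,\qquad \|\mu_{k-1}-\lambda_k\|^2\le2\eta_k\epsilon\le(\eta_k\zeta/2)^2.\tag{6}$$

**Proof of Lemma 6.** On $G$, a cost with $n\ge1$ samples satisfies
$$\tilde l_k\le l-(1-2^{-1/2})\sqrt{L/n}\le l-\frac1{4\sqrt K}.$$
The final bound also holds for $n=0$, and always $|\tilde l_k|\le\sqrt L$. Evaluate the Lagrangian under $p\in B_k$, at an optimal policy and at a policy with slack $\gamma$. For all $\mu\ge0$, we get
$$g_k(\mu)\le V^*-\zeta\|\mu\|_1,\qquad g_k(\mu)\le H-(\gamma+\zeta)\|\mu\|_1,\qquad g_k(0)\ge-H\sqrt L.\tag{7}$$

Optimality of $\mu_k$ along the segment to $0$, together with concavity of $g_k$, gives $\mu_k^\top(\mu_k-\lambda_k)/\eta_k\le g_k(\mu_k)-g_k(0)$. Hence
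$$\frac{\|\mu_k\|\,(\|\mu_k\|-\|\lambda_k\|)}{\eta_k}\le2H\sqrt L-(\gamma+\zeta)\|\mu_k\|.$$
If $\|\mu_k\|>\Lambda$, the right-hand side is below $-\zeta\|\mu_k\|/2$. Then (6) gives $\|\mu_k\|<\|\lambda_k\|-\eta_k\zeta/2\le\|\mu_{k-1}\|$. By induction, $\|\mu_k\|\le\Lambda$ for all $k$.

The bound on $r_k(z_k)$ follows from $\lambda_{k+1}\ge\lambda_k+\eta_kr_k(z_k)$. For the objective, expand $\Phi_k(z_k)\le M_k+\epsilon$ and use (7):
$$\begin{aligned}
f_k(z_k)&\le\epsilon+g_k(\mu_k)+\frac{2\mu_k^\top\lambda_k-\|\mu_k\|^2-\|\lambda_{k+1}\|^2}{2\eta_k}\\
&\le\epsilon+V^*-\zeta\|\mu_k\|_1+\frac{\mu_k^\top(\lambda_k-\lambda_{k+1})}{\eta_k}\\
&\le\epsilon+V^*+\|\mu_k\|(\rho_k-\zeta).
\end{aligned}$$
This implies the claim. ∎

**Proof of Lemma 7.** Only the $H$ triples visited in episode $k-1$ change. Consider one of them, and let $n\ge1$ be its new count. Each of its empirical means moves by at most $1/n$. Its cost bonus does not increase, so $\tilde l_{k-1}-\tilde l_k\le1/n$ at this triple.

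The quantity $\bar p(s')(1-\bar p(s'))$ also moves by at most $1/n$, so its square root moves by at most $n^{-1/2}$. Each transition radius therefore grows by at most $2\sqrt L/n$. It follows that every coordinate of any $p'\in B_k$ at this triple lies within $3\sqrt L/n$ of the old confidence interval.

Move each coordinate to the nearest point of its old interval. This changes the vector, and hence its total mass, by at most $3S\sqrt L/n$ in $\ell_1$. Then restore total mass one. If the mass is too large, lower coordinates that exceed those of $p$ toward $p$. If it is too small, raise coordinates that lie below those of $p$ toward $p$. Since $p\in B_{k-1}$, all coordinates stay nonnegative and inside their intervals.

Doing this at each visited triple gives $p''\in B_{k-1}$. At the triple of step $h$, with new count $n_h$, we have $\|p''-p'\|_1\le6S\sqrt L/n_h$. Elsewhere $p''=p'$. Optimistic values are at most $H\sqrt L$ in absolute value. Replacing the transitions one step at a time, and then the costs, gives for every $\pi$ and $l$
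$$V^\pi(\tilde l_{k-1},p'')-V^\pi(\tilde l_k,p')\le\omega_k:=7SHL\sum_{h=1}^H\frac1{n_h}.$$
Applying this to a minimizer $(\pi,p')$ of $\mathcal L_k(\cdot,\mu)$ proves the inequality for $g$. Each triple contributes at most $1+\log K\le L$ to $\sum_k\sum_h1/n_h$, which proves the bound on $\sum_k\omega_k$. ∎

**Proof of Lemma 8.** Compare $\mu_k$ with $\mu_{k-1}$ in the maximization that defines $\mu_k$. By (6),
$$\frac{\|\mu_k-\lambda_k\|^2}{2\eta_k}\le g_k(\mu_k)-g_k(\mu_{k-1})+\epsilon .$$
Using (6) again,
$$\eta_k\rho_k^2\le\frac{2\|\mu_k-\lambda_k\|^2}{\eta_k}+4\epsilon\le4\big(g_k(\mu_k)-g_k(\mu_{k-1})\big)+8\epsilon .$$
By (7) and Lemmas 6 and 7,
$$\begin{aligned}
\sum_{k=1}^K\big(g_k(\mu_k)-g_k(\mu_{k-1})\big)&=g_K(\mu_K)-g_1(0)+\sum_{k=2}^K\big(g_{k-1}(\mu_{k-1})-g_k(\mu_{k-1})\big)\\
&\le2H\sqrt L+7(1+\sqrt I\Lambda)S^2AH^2L^2 .
\end{aligned}$$
Since $\Lambda\le16\sqrt L\,\sigma$ and $K\epsilon\le\sigma$, the lemma follows. ∎
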